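# A Short Proof of the Regret Bound for Batched Linear Bandits with Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Oh (2025) showed that their batched linear bandit algorithm `BLAE` has expected regret $O\big(\sqrt{dT}\,(\sqrt{\log(KT)}\wedge\sqrt{d+\log T})\log\log T\big)$ with $O(\log\log T)$ batches. Their proof uses fourteen lemmas. It treats the two terms of the minimum by separate concentration arguments, one of which covers the unit sphere. We prove the theorem, for the same algorithm and thresholds, from one scalar Chernoff bound and one first-order expansion of a determinant. Since `BLAE` already pays $O(K)$ per batch to round its allocation, the analysis can let each batch fail with probability $K/T$. The confidence radius needed for this depends on neither $K$ nor $d$, so the two regimes need not be distinguished. The proof is self-contained, takes about a page, and drops one of the two conditions on the horizon.

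## 1. Introduction

In a stochastic linear bandit, a learner chooses among $K$ arms in $\mathbb R^d$ for $T$ rounds, and the mean reward is an unknown linear function of the arm. In the batched version, the learner may revise its plan only a few times. The algorithm `BLAE` of Yu and Oh (2025) alternates regularized G-optimal design with arm elimination. With $O(\log\log T)$ batches, it attains both the small-$K$ rate $\widetilde O(\sqrt{dT\log K})$ and the large-$K$ rate $\widetilde O(d\sqrt T)$.

The elimination threshold of `BLAE` uses the smaller of two confidence radii, and the original analysis certifies them separately. One comes from a union bound over pairs of arms. The other comes from a confidence ellipsoid, built from a covering of the sphere. The textbook tools for the two rates divide in the same way. This raises a question:

> *Does the regret bound of* `BLAE` *need a separate argument for each regime?*

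It does not. The theorem concerns expected regret, and its horizon condition absorbs a cost of $O(K)$ per batch. The same allowance can pay for estimation failures.

**Our Contributions.**

- **One concentration step for both regimes.** We control one tail in each of the $K$ fixed directions $x-x^*$, at level $1/T$. Any radius of at least $\sqrt{2\log T}+\sqrt\lambda$ then works, where $\lambda$ is the regularization parameter. Both radii of `BLAE` qualify by inspection, so no covering or vector-valued inequality is needed.
- **A complete short proof.** Appendices A–C contain the whole argument, including the design bound. They invoke no result from the literature on bandits or optimal design.
- **Fewer hypotheses.** The condition $T\ge\Omega(K^{4/5})$ is not used. We also obtain the explicit bound (7), valid without any relation between $K$ and $T$.

**Table 1.** Ingredients of the analysis. The standard tools are those of Lattimore and Szepesvári (2020, Chapters 20–22).

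| Step | Yu and Oh (2025) | Standard tools | This work |
|---|---|---|---|
| Radius $\sqrt{\log(KT)}$ | Union bound over pairs | Tail bound at level $\delta/K$ | One-sided tail bound at level $1/T$ |
| Radius $\sqrt{d+\log T}$ | Covering, cap areas, beta and gamma functions | Covering and confidence ellipsoid | Nothing further |
| Design | Four auxiliary lemmas, Woodbury formula | Kiefer–Wolfowitz theorem on the active span | One expansion of a determinant |

## 2. Related Work

Schedules with $O(\log\log T)$ batches were first developed for multi-armed bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). For linear bandits, Lattimore and Szepesvári (2020, Chapter 22) present elimination with G-optimal design. Esfandiari et al. (2021) and Ren et al. (2024) analyze batched versions. Their finite-arm bounds use a radius of order $\sqrt{\log(KT)}$, tuned to a union bound over the arms.

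More recently, Yu and Oh (2026) treat contextual problems, again with a minimum of two radii. Wang (2026) obtains $O(d\sqrt T)$ expected regret with $O(\log T)$ phases by matching the failure probability of each phase to its cost. That proof relies on the Kiefer–Wolfowitz theorem and a covering argument. Both papers concern other algorithms, and the only proof we know for `BLAE` itself is the original one.

The ingredients we keep are known.

- Lemma 1 is the usual fixed-design tail bound, and is also Lemma 1 of Yu and Oh (2025).
- Lemma 2 is a slightly weaker form of their Lemma 3; see also Ruan et al. (2021, Lemma 3). Its proof is the determinant argument of Kiefer and Wolfowitz (1960).
- The directions $x-x^*$ are standard in best-arm identification (Soare et al., 2014; Fiez et al., 2019).
- A radius free of $K$, at an additive cost of $O(K)$, is familiar from multi-armed bandits (Auer et al., 2002).

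Our contribution is the observation that the last two ideas fit within the rounding cost of `BLAE` and make the analysis by regimes unnecessary.

## 3. Preliminaries

### 3.1 Notations

We write $a\wedge b=\min\{a,b\}$, $\|x\|$ for the Euclidean norm, $\|x\|_H=\sqrt{x^\top Hx}$, and $\succeq$ for the positive semidefinite order. Throughout, $K,d\ge2$ and $T\ge4$. We set

$$
n_\ell=T^{1-2^{-\ell}},\qquad L=1+\lceil\log_2\log_2T\rceil,\qquad \Lambda=\sqrt{\log(KT)}\wedge\sqrt{d+\log T}.
$$

Constants hidden in a conclusion depend only on those hidden in the hypotheses. The symbol $\widetilde O$ also hides logarithmic factors in $T$.

### 3.2 Problem Setting: Batched Linear Bandits

The learner is given a set $\mathcal A\subset\mathbb R^d$ of $K$ arms. Pulling $x_t\in\mathcal A$ in round $t$ yields $r_t=\langle x_t,\theta^*\rangle+\eta_t$, where $\theta^*$ is unknown. Fix an arm $x^*$ maximizing $\langle x,\theta^*\rangle$. The gaps and the expected regret are

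$$
\Delta(x)=\langle x^*-x,\theta^*\rangle,\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta(x_t).
$$

The rounds are divided into $B$ consecutive batches. All pulls of a batch are decided before it begins.

## 4. Algorithm: `BLAE`

We recall the algorithm of Yu and Oh (2025). It takes a regularization parameter $\lambda>0$ and exploration rates $c_\ell\in(0,1]$, which may depend on earlier batches. Let $\mathcal A_0=\mathcal A$, and let $\hat x_0$ be any arm. Batch $\ell=1,2,\dots$ has four steps.

1. **Design.** Choose a distribution $\nu_\ell$ on $\mathcal A_{\ell-1}$ minimizing $\max_{x\in\mathcal A_{\ell-1}}\|x\|^2_{V_\ell(\nu)^{-1}}$, where
$$
V_\ell(\nu)=\frac{\lambda}{c_\ell}I+n_\ell\sum_{x\in\mathcal A_{\ell-1}}\nu(x)\,xx^\top .
$$

2. **Sampling.** Let $p_\ell(x)=c_\ell\nu_\ell(x)+(1-c_\ell)\mathbf 1\{x=\hat x_{\ell-1}\}$. Pull each $x\in\mathcal A_{\ell-1}$ exactly $\lceil n_\ell p_\ell(x)\rceil$ times, stopping if round $T$ is reached.

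3. **Estimation.** With sums over the rounds of this batch only, compute
$$
H_\ell=\lambda I+\sum_t x_tx_t^\top,\qquad \hat\theta_\ell=H_\ell^{-1}\sum_t x_tr_t .
$$
Let $\hat x_\ell$ maximize $\langle x,\hat\theta_\ell\rangle$ over $\mathcal A_{\ell-1}$, and put $\hat\Delta_\ell(x)=\langle\hat x_\ell-x,\hat\theta_\ell\rangle$.

4. **Elimination.** Keep $\mathcal A_\ell=\{x\in\mathcal A_{\ell-1}:\hat\Delta_\ell(x)\le\varepsilon_\ell\}$.

The thresholds are exactly those specified in and after Lemma 2 of Yu and Oh (2025):

$$
\varepsilon_\ell=\beta_\ell\max_{x,y\in\mathcal A_{\ell-1}}\|x-y\|_{H_\ell^{-1}},\qquad \beta_\ell=\beta^{(1)}\wedge\beta^{(2)}_\ell, \tag{1}
$$

$$
\beta^{(1)}=2\sqrt{\log\!\big(8\pi d\,(64/15)^{d-1}L^2T^2\big)}+2\sqrt\lambda, \tag{2}
$$

$$
\beta^{(2)}_\ell=\sqrt{2\log\!\big(m_\ell(m_\ell-1)LT\big)}+\sqrt\lambda . \tag{3}
$$

Here $m_\ell=\max\{|\mathcal A_{\ell-1}|,2\}$. The maximum only keeps (3) defined when one arm remains, in which case $\varepsilon_\ell=0$. Only the last batch can be cut short, and its threshold $\varepsilon_B$ affects no pull.

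## 5. Regret Analysis

### 5.1 Assumptions

Both assumptions are those of Yu and Oh (2025).

**Assumption 1.** The arms and $\theta^*$ lie in the Euclidean unit ball. In particular, $0\le\Delta(x)\le2$.

**Assumption 2.** The noise variables are independent, and $\mathbb E e^{a\eta_t}\le e^{a^2/2}$ for all $a\in\mathbb R$.

### 5.2 Worst-Case Regret of `BLAE`

**Theorem 1 (Regret of `BLAE`; Yu and Oh, 2025).** *Let $\lambda=O(1)$ and $c_\ell=\Theta(1)$, and suppose that*

$$
T\ge\Omega\!\left(\frac{K^2}{d\,(d\wedge\log K)}\right). \tag{4}
$$

*Then* `BLAE` *uses $B\le L$ batches, its thresholds satisfy*

$$
\varepsilon_\ell=O\big(\Lambda\sqrt{d/n_\ell}\big)\qquad(\ell<B), \tag{5}
$$

*and*

$$
\mathcal R(T)=O\Big(\sqrt{dT}\,\big(\sqrt{\log(KT)}\wedge\sqrt{d+\log T}\big)\log\log T\Big)=\widetilde O\big(\sqrt{dT\log K}\wedge d\sqrt T\big). \tag{6}
$$

*The bound (6) also holds for arbitrary $c_\ell\in(0,1]$ if (5) is taken as a hypothesis.*

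**Discussion of Theorem 1.** The proof gives an explicit bound that does not need (4). Put

$$
b=\sqrt{2\log T}+\sqrt\lambda .
$$

If $c_\ell\ge c>0$, and (1) is used with any radii $\beta_\ell\in[b,\bar\beta]$, then

$$
\mathcal R(T)\le 2\sqrt T+4L\Big(K+\bar\beta\sqrt{dT/c}\Big). \tag{7}
$$

Our wording differs from the printed statement in two respects.

First, that statement also assumes $T\ge\Omega(K^{4/5})$, which we do not need.

Second, it writes $c_\ell=O(1)$, and it gives the order of $\varepsilon_\ell$ with $\log(KT)$ in place of $\sqrt{\log(KT)}$. The original proof treats $c_\ell$ as a constant and uses the square root, as we do. This reading is necessary: Appendix E shows that (6) can fail if vanishing rates and the larger thresholds are both allowed.

### 5.3 Proof Sketch of Theorem 1

The proof uses two lemmas, proved in Appendices A and B.

**Lemma 1 (One direction, one tail).** *Fix $u\in\mathbb R^d$ and $\delta\in(0,1)$. Given the history at the start of batch $\ell$, with probability at least $1-\delta$,*

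$$
\langle u,\hat\theta_\ell-\theta^*\rangle\le\big(\sqrt{2\log(1/\delta)}+\sqrt\lambda\big)\|u\|_{H_\ell^{-1}} .
$$

**Lemma 2 (Design).** *For $\ell<B$ and $x\in\mathcal A_{\ell-1}$, we have $\|x\|^2_{H_\ell^{-1}}\le d/(c_\ell n_\ell)$.*

We apply Lemma 1 with $u=x-x^*$ and $\delta=1/T$. A failure costs at most $2T$, so each arm contributes at most $2$ per batch in expectation. Rounding up its number of pulls also costs at most $2$. Condition (4) absorbs both charges.

If there is no failure, a single identity shows that $x^*$ survives and that all survivors have gap at most $2\varepsilon_\ell$. By Lemma 2, each batch then costs $O(\Lambda\sqrt{dT})$. Appendix C gives the full argument.

## 6. Why Does One Argument Cover Both Regimes?

Condition (4) implies $K=O(\Lambda\sqrt{dT})$. If $K>T$, the bound (6) is therefore no stronger than the trivial bound $2T$. If $K\le T$, then $\sqrt{\log T}\le\Lambda\le\sqrt{2\log T}$. Thus, wherever the theorem is informative, the radius of `BLAE` has the order of a one-dimensional radius.

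Our proof does not reproduce the intermediate Lemma 2 of Yu and Oh (2025), which controls all pairs of arms with probability $1-1/T$. A failure probability free of $K$ becomes useful once (4) is dropped, and the rounding cost must then be reduced as well. The following complement does both. It plays no part in the proof of Theorem 1.

**Proposition 1 (Arbitrarily many arms).** *The minimizers $\nu_\ell$ can be chosen with at most $d^2$ support points. With this choice, $\lambda=O(1)$ and $c_\ell=\Theta(1)$,*

$$
\mathcal R(T)=O\big((d^2+\Lambda\sqrt{dT})\log\log T\big)
$$

*for all $K$ and $T$. In particular, (6) holds for every $K$ once $T\ge d^3$.*

## 7. Conclusion

The regret bound of `BLAE` follows from a scalar tail bound, a determinant expansion and an identity between true and estimated gaps. Once estimation failures are charged together with rounding, the small-$K$ and large-$K$ bounds come from the same computation.

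# Appendix

## A. Proof of Lemma 1

Given the history, the rounds and arms of the batch are fixed, and its noise variables satisfy Assumption 2. We may assume $u\ne0$. Put $w=H_\ell^{-1}u$ and $\sigma=\|u\|_{H_\ell^{-1}}$. The definitions of $\hat\theta_\ell$ and $H_\ell$ give

$$
\langle u,\hat\theta_\ell-\theta^*\rangle=\underbrace{\sum_t\langle w,x_t\rangle\eta_t}_{N}-\lambda\langle w,\theta^*\rangle,
\qquad
\sigma^2=w^\top H_\ell w=\sum_t\langle w,x_t\rangle^2+\lambda\|w\|^2 .
$$

By the second identity, $\lambda|\langle w,\theta^*\rangle|\le\lambda\|w\|\le\sqrt\lambda\,\sigma$ and $\mathbb Ee^{aN}\le e^{a^2\sigma^2/2}$. Markov's inequality for $e^{aN}$, with $a=\sqrt{2\log(1/\delta)}/\sigma$, gives $\mathbb P\big(N>\sigma\sqrt{2\log(1/\delta)}\big)\le\delta$. ∎

## B. Proof of Lemma 2

The matrices $V_\ell(\nu)$ are positive definite and form a compact convex set. Let $V$ be one with the largest determinant. For $x\in\mathcal A_{\ell-1}$, the set contains $W=\frac{\lambda}{c_\ell}I+n_\ell xx^\top$. Hence, as $s\downarrow0$,

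$$
1\ge\frac{\det\big((1-s)V+sW\big)}{\det V}=\det\big(I+s(V^{-1}W-I)\big)=1+s\big(\operatorname{tr}(V^{-1}W)-d\big)+o(s).
$$

It follows that $d\ge\operatorname{tr}(V^{-1}W)\ge n_\ell\|x\|^2_{V^{-1}}$ for every $x\in\mathcal A_{\ell-1}$. Since $\nu_\ell$ minimizes the largest of these norms, the same bound holds with $V_\ell(\nu_\ell)$ in place of $V$.

A batch $\ell<B$ pulls each $x$ at least $c_\ell n_\ell\nu_\ell(x)$ times. Therefore $H_\ell\succeq c_\ell V_\ell(\nu_\ell)$, and inverting this inequality proves the lemma. ∎

## C. Proof of Theorem 1

**Batches and thresholds.** Since $2^{L-1}\ge\log_2T$, we have $n_L\ge n_{L-1}\ge T/2$. Batch $\ell$ has at least $n_\ell$ rounds unless the horizon cuts it short, so $B\le L$.

The logarithms in (2) and (3) have arguments at least $T$, so $\beta_\ell\ge b=\sqrt{2\log T}+\sqrt\lambda$. The same formulas give $\beta_\ell=O(\Lambda)$, because $m_\ell\le K$, $L\le T$ and $\lambda=O(1)$. By Lemma 2 and the triangle inequality,

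$$
\varepsilon_\ell\le2\beta_\ell\sqrt{d/(c_\ell n_\ell)}\qquad(\ell<B),
$$

which proves (5). Write (5) as $\varepsilon_\ell\le\gamma/\sqrt{n_\ell}$, with a deterministic $\gamma=O(\Lambda\sqrt d)$. The lower bound on $c_\ell$ is not used again.

**The good event.** Let $E$ be the event that

$$
\langle x-x^*,\hat\theta_\ell-\theta^*\rangle\le b\,\|x-x^*\|_{H_\ell^{-1}}\qquad\text{for all }x\in\mathcal A\text{ and }\ell<B. \tag{8}
$$

Lemma 1 with $\delta=1/T$ and a union bound give $\mathbb P(E^c)\le KL/T$.

**Elimination.** Suppose that $E$ holds, $\ell<B$ and $x^*\in\mathcal A_{\ell-1}$. For every $x\in\mathcal A_{\ell-1}$, by (8), (1) and $b\le\beta_\ell$,

$$
\Delta(x)+\hat\Delta_\ell(x^*)=\hat\Delta_\ell(x)+\langle x-x^*,\hat\theta_\ell-\theta^*\rangle\le\hat\Delta_\ell(x)+\varepsilon_\ell .
$$

Both terms on the left are nonnegative. Taking $x=\hat x_\ell$ gives $\hat\Delta_\ell(x^*)\le\varepsilon_\ell$, so $x^*\in\mathcal A_\ell$. Taking any $x\in\mathcal A_\ell$ gives $\Delta(x)\le2\varepsilon_\ell$. Since $x^*\in\mathcal A_0$, both conclusions hold on $E$ for all $\ell<B$ by induction.

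**Summation.** Batch $\ell$ pulls each active arm at most $n_\ell p_\ell(x)+1$ times, and $p_\ell$ is a distribution on $\mathcal A_{\ell-1}$. The regret of the batch is therefore at most

$$
n_\ell\max_{x\in\mathcal A_{\ell-1}}\Delta(x)+2K .
$$

For $\ell=1$, the first term is at most $2\sqrt T$. For $2\le\ell\le B$, on $E$, it is at most

$$
2n_\ell\varepsilon_{\ell-1}\le2\gamma\,n_\ell/\sqrt{n_{\ell-1}}=2\gamma\sqrt T .
$$

Outside $E$, the total regret is at most $2T$. Hence

$$
\mathcal R(T)\le2\sqrt T+2L\gamma\sqrt T+\underbrace{2KL}_{\text{rounding}}+\underbrace{2T\cdot KL/T}_{\text{failure}} . \tag{9}
$$

By (4), $K=O\big(\sqrt{dT(d\wedge\log K)}\big)=O(\Lambda\sqrt{dT})$. Since $\gamma=O(\Lambda\sqrt d)$ and $L=O(\log\log T)$, the bound (6) follows. Taking $\gamma=2\bar\beta\sqrt{d/c}$ in (9) gives (7). ∎

## D. Proof of Proposition 1

The symmetric matrices form a space of dimension $d(d+1)/2$. By Carathéodory's theorem, $V_\ell(\nu_\ell)$ is also produced by a distribution on at most $d(d+1)/2+1\le d^2$ arms. With this choice, the rounding term in (9) becomes $2(d^2+1)L$.

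The elimination step needs (8) only for $x\in\mathcal A_{\ell-1}$, and only with $\beta_\ell$ in place of $b$. Condition on the history at the start of batch $\ell$. We show that each of the two radii fails with probability at most $1/(LT)$.

For $\beta_\ell^{(2)}$, apply Lemma 1 with $\delta=1/(m_\ell(m_\ell-1)LT)$ to the at most $m_\ell$ directions $x-x^*$.

For $\beta^{(1)}$, we use Gaussian averaging, as in Abbasi-Yadkori et al. (2011) and Hsu et al. (2012). Let $Z=H_\ell^{-1/2}\sum_t x_t\eta_t$. Appendix A with $u=H_\ell^{1/2}v$ gives $\mathbb Ee^{\langle v,Z\rangle}\le e^{\|v\|^2/2}$. Averaging over $v\sim\mathcal N(0,I/2)$ yields $\mathbb Ee^{\|Z\|^2/4}\le2^{d/2}$. If $Q$ denotes the argument of the logarithm in (2), then

$$
\mathbb P\big(\|Z\|>2\sqrt{\log Q}\big)\le2^{d/2}/Q\le1/(LT).
$$

Outside this event,

$$
\|\hat\theta_\ell-\theta^*\|_{H_\ell}=\|Z-\lambda H_\ell^{-1/2}\theta^*\|\le\|Z\|+\sqrt\lambda\le\beta^{(1)},
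$$

and the Cauchy–Schwarz inequality handles every direction.

The total failure probability is thus at most $2/T$, so the failure term in (9) becomes at most $4$. Finally, $T\ge d^3$ implies $d^2\le\sqrt{dT}$. ∎

## E. On the Reading of the Hypotheses

We show that (6) can fail if $c_\ell$ is only bounded above and (5) is weakened to

$$
\varepsilon_\ell=O\Big(\sqrt{d/n_\ell}\,\big(\log(KT)\wedge\sqrt{d+\log T}\big)\Big)\qquad(\ell<B). \tag{10}
$$

Let $T\to\infty$ and $K=d=\lceil\log^2T\rceil$, so that both original horizon conditions hold. Take the standard basis $e_1,\dots,e_d$ as the arms, with zero noise. Set $\lambda=1$, $c_1=1/\log T$, and $c_\ell=1$ for $\ell\ge2$.

On a set of basis vectors, the optimal design is uniform. Hence the first batch pulls every arm other than $\hat x_0$ exactly $\lceil c_1n_1/d\rceil$ times. Since $\beta_1=\Theta(\sqrt{\log T})$, we get $\varepsilon_1=\Theta(\sqrt{d/n_1}\,\log T)$. Thus (10) holds for $\ell=1$, and it holds for later batches by Lemma 2.

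The number $\varepsilon_1$ does not depend on $\theta^*$ and tends to zero, so we may take $\theta^*=\varepsilon_1e_1$. Then $\hat\theta_1=\alpha\theta^*$ for some $\alpha\in(0,1)$, and the first batch eliminates no arm. The second batch alone costs at least

$$
(1-1/d)\,n_2\varepsilon_1=\Omega(\sqrt{dT}\,\log T),
$$

whereas (6) would give $O(\sqrt{dT\log T}\,\log\log T)$. ∎
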